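# How Inaccurate Can a Model Be? Dimension-Free Learning up to the Limit of Controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

An inaccurate model lets a controller be learned in a number of real trials that does not grow with the dimension, provided the model's policy gradient is within 90° of the true one. Over long horizons, small errors compound and this condition fails. We show that it is unnecessary, and we determine what replaces it. Suppose the model's Jacobians are within $\epsilon$ of the true ones at each step. For an affine model, a concave reward and a smooth nonlinear real system, a dimension-free number of trials achieves the same worst-case utility as knowing the real system exactly. This holds for every $\epsilon$. For nonlinear models, a dimension-free number of trials reaches any goal state, as long as errors of size $\epsilon$ cannot destroy controllability. Compounding has a price, which we also determine. On a basic task of horizon $H$, the dimension-free trial complexity is $\exp(\Theta(\epsilon H))$, up to a factor polynomial in $H$. The upper bounds follow from an inequality for least-squares models, proved in a fractional Sobolev norm over the trial index.

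## 1. Introduction

A policy optimized in a simulator often fails on the real system, and identifying the real system takes a number of trials that grows with its dimension. Abbeel, Quigley and Ng (2006) found a way between these difficulties. They run the current policy once, shift the model so that it reproduces the observed trajectory, and follow the gradient of the shifted model. If the model's Jacobians have error at most $\epsilon$, their method reaches a policy whose true gradient is $O(\epsilon)$, with a constant that can be exponential in the horizon.

Their method makes progress while the model's gradient is within 90° of the true gradient. Later dimension-free guarantees rest on conditions of the same kind. Such conditions concern the error accumulated over a whole trajectory. An error of one degree per step is enough to violate them after ninety steps.

Consider someone learning to throw a boomerang. Her sense of the aerodynamics may be fair over a fraction of a second and useless over the whole flight. But each throw shows her the entire flight, so she can correct each part of her model separately. Does this help when she has far fewer throws than the system has dimensions, so that every part of her model remains wrong in almost every direction?

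We show that, in the worst case, it helps as much as learning the system completely. Let $\mathcal F$ be the set of systems consistent with the model and with one initial trial, and let $U_f(\theta)$ be the utility of policy $\theta$ in system $f$. Compare

$$U^{\rm rob}=\max_\theta\inf_{f\in\mathcal F}U_f(\theta)\qquad\text{and}\qquad U^\star=\inf_{f\in\mathcal F}\max_\theta U_f(\theta).$$

Robust control guarantees the first value. A controller that is told the real system can guarantee the second, and no more. Our results are as follows.

- For affine models and concave rewards, a dimension-free number of trials achieves $U^\star-\delta$, even if the real system is nonlinear (Theorem 1). The number is polynomial in $1/\delta$, the curvature of the system, and a gain $K$ computed from the model.
- For nonlinear models and policies, we find a policy that is nearly stationary for a single system consistent with the model (Theorem 2). If all consistent systems are uniformly controllable, we reach any goal, with no error floor (Theorem 3).
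- For linear real systems, the first result tolerates additive noise of any finite variance (Theorem 4).
- On a task with a long uncontrolled phase, each quarter turn of accumulated error at least doubles the number of trials that any algorithm needs. Our upper bound matches this up to the constant in the exponent and a factor polynomial in $H$ (Theorem 5).

The central step of the algorithm is familiar: refit each time step's Jacobian by ridge regression around the model. Our main observation is that the *gradient* of the refitted model settles long before the model itself does.

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 proves the upper bounds, and Section 5 proves the lower bound.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. At time $t=0,\dots,H$ the state is $s_t\in\mathbb R^n$, the action is $a_t\in\mathbb R^p$, and $z_t=(s_t,a_t)$. The initial state is fixed, and

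$$s_{t+1}=f_t(z_t),\qquad a_t=\pi^{(t)}_\theta(s_t),\qquad \theta\in\mathbb R^q .$$

A *trial* chooses $\theta$ and reveals the trajectory $z(\theta)=(z_0,\dots,z_H)$. The utility is $U(\theta)=R(z(\theta))$.

The learner knows $\pi$, $R$ and a model $\hat f$. The maps $f,\hat f,\pi$ are continuously differentiable. A system $f$ is *consistent* with the model if

$$\|Df_t(z)-D\hat f_t(z)\|\le\epsilon\quad\text{for all }t,z .$$

We assume that the real system is consistent. The values of $\hat f$ may be arbitrarily wrong. We also assume known constants $M$ and $C$ such that $Dz(\theta)$ is $M$-Lipschitz and $C\ge\max\{\epsilon,\,1+\|Df_t\|\}$ everywhere.

**Linearizations.** Fix $\theta$ and put $\hat J_t=D\hat f_t(z_t(\theta))$. Given matrices $E=(E_0,\dots,E_{H-1})$, let $X(E)$ be the linear map $v\mapsto(\dot z_0,\dots,\dot z_H)$ defined by

$$\dot s_0=0,\qquad \dot s_{t+1}=(\hat J_t+E_t)\dot z_t,\qquad \dot a_t=D_s\pi^{(t)}\dot s_t+D_\theta\pi^{(t)}v .$$

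All derivatives are taken along the real trajectory. Call $E$ *admissible* if $\|E_t\|\le\epsilon$ for all $t$. The true errors $E^*_t=Df_t-\hat J_t$ are admissible, and $Dz(\theta)=X(E^*)$.

Let $\hat X=X(0)$, with block rows $\hat X_t$. For $j<t$, let $W_{t,j}$ be the response of $\dot z_t$, when $E=0$, to a vector added to $\dot s_{j+1}$. Put $W_{t,j}=0$ for $j\ge t$, and regard $E$ as block diagonal with $E_H=0$. Then $X(E)=\hat X+WEX(E)$. Hence, for all $E$ and $E'$,

$$X(E)=\sum_{l=0}^H(WE)^l\hat X, \tag{1}$$

$$X(E')-X(E)=(I-WE)^{-1}W(E'-E)X(E'). \tag{2}$$

**The gain.** Let $b$ be the vector with entries $\|\hat X_t\|$, let $w$ be the matrix with entries $\|W_{t,j}\|$, and let $\Gamma=\sum_{l=0}^H(3\epsilon w)^l$. We let $K$ be a known number such that, at every $\theta$,

$$K\ge\max\{1,\ |\Gamma b|,\ \|\Gamma w\|\}.$$

Bounding each block by its norm shows that, for admissible $E$,

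$$\|X(E)\|\le K,\qquad \|(I-WE)^{-1}W\|\le K. \tag{3}$$

Thus $K$ is the usual Gronwall bound on sensitivity, evaluated at error level $3\epsilon$. If all entries of $b$ and $w$ are at most 1, we may take $K=(H+1)e^{3\epsilon H}$. If the model's closed loop is stable enough that $6\epsilon\|w\|\le1$, we may take $K=\max\{1,2|b|,2\|w\|\}$. We call a bound *dimension-free* if it involves only such norm bounds, and not $n$, $p$ or $q$.

## 3. Algorithm

The basic routine, PROBE$(\theta,c,V,\eta)$, looks for a direction $v\in V$ that moves the real trajectory along a given vector $c$. Here $|c|\le1$, the set $V$ is a compact subset of the unit ball, $0<\eta\le1$, and $z(\theta)$ has already been observed. Set

$$N=\lceil(8K/\eta)^3\rceil,\qquad \rho=\frac{\eta}{8KC\sqrt H},\qquad \nu=\frac{\eta\rho}{16K^2C\sqrt N},$$

and choose $h>0$ with $hM\le2\nu$. The steps are:

1. Set $k=0$, $\tilde E^0=0$ and $\tilde g_0=\hat X^\top c$.
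2. Choose $v_k\in V$ to maximize $\langle\tilde g_k,v\rangle$.
3. Run a trial at $\theta+hv_k$ and form $d^k=(z(\theta+hv_k)-z(\theta))/h$. For $t<H$, let $e^k_t$ be the state part of $d^k_{t+1}$ minus $\hat J_td^k_t$.
4. For each $t<H$, let $Z_t=[d^0_t\ \cdots\ d^k_t]$ and $Y_t=[e^0_t\ \cdots\ e^k_t]$, and set
$$\tilde E^{k+1}_t=Y_tZ_t^\top(Z_tZ_t^\top+\rho^2I)^{-1}.$$
5. Compute $\tilde g_{k+1}=X(\tilde E^{k+1})^\top c$. If $k+1<N$, increase $k$ by one and return to step 2.
6. Output $v_k$ and $\tilde g_k$ for the index $k<N$ that minimizes $|\tilde g_{k+1}-\tilde g_k|$.

When $c=\nabla R$, the first gradient $\tilde g_0$ is the one used by Abbeel et al. (2006). Theorems 2 and 3 use PROBE inside ordinary gradient ascent.

The global guarantee of Theorem 1 needs a different outer loop, which we call ADVANCE. It builds a policy in a convex set $\Theta\ni0$ from $T$ small increments.

1. Set $\theta_0=0$ and $c_0=0$. Observe $z^\circ=z(0)$. Repeat steps 2–5 for $i=0,\dots,T-1$, and then output $\theta_T$.
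2. Choose $y_i$ to maximize $R(z^\circ+y)-\langle c_i,y\rangle$ over $|y|\le K$.
3. Obtain $v_i$ from PROBE$(\theta_i,c_i,\Theta,\eta)$, using $h\le1/T$.
4. Run a trial at $\theta_{i+1}=\theta_i+v_i/T$, and put $x_i=T(z(\theta_{i+1})-z(\theta_i))$.
5. Let $c_{i+1}$ be the projection of $c_i-(x_i-y_i)/(2K\sqrt T)$ onto the unit ball.

Apart from linear algebra, the only computations are linear maximization over $\Theta$ and the concave maximization in step 2. The algorithm never computes $U^\star$.

## 4. Theoretical Results

Section 4.1 explains informally why PROBE works. Section 4.2 proves this, and Section 4.3 derives the performance guarantees.

### 4.1. When a Probe Can Fail

Suppose for the moment that finite differences are exact and $\rho\to0$. The fitted error at time $t$ is then $E^*_tP^k_t$, where $P^k_t$ projects onto the perturbations seen at time $t$ in the first $k$ probes. Let $g_k$ be the gradient of this fitted system. Two facts hold.

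1. *The fitted system is admissible.* So probe $k$ promises a gain $\langle g_k,v_k\rangle$ that is optimal for some consistent system.
2. *The next fitted system is exact in direction $v_k$.* So the real gain is $\langle g_{k+1},v_k\rangle$.

A probe can therefore fall short of its promise only if the gradient jumps. The first fact is the reason for fitting each time step separately. A direct regression of utility on $\theta$ need not give the gradient of any consistent system.

It remains to count jumps. For a single time step they are orthogonal, and Pythagoras' theorem allows $O(\eta^{-2})$ jumps of size $\eta$. With several time steps, each change at a late step alters the vector that an earlier step is projecting, and restarts its count. Iterating this argument suggests a bound of order $\eta^{-2H}$. To remove $H$ from this exponent, we need a measure of the regularity of the sequence $g_0,g_1,\dots$ that survives multiplication by $P^k_t$.

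### 4.2. Stability of the Fitted Gradient

Identify a sequence of vectors $x_0,\dots,x_N$ with the function on $\mathbb R$ that equals $x_k$ on $[k,k+1)$ and vanishes elsewhere. Define the Hilbert norm

$$[x]^2=\iint_{u<v}\frac{|x(v)-x(u)|^2}{(v-u)^{5/3}}\,du\,dv .$$

This is the homogeneous Sobolev norm of order $1/3$. We use three elementary properties.

- **(a)** For a fixed matrix $A$, we have $[Ax]\le\|A\|\,[x]$.
- **(b)** We have $\sum_{k<N}|x_{k+1}-x_k|^2\le[x]^2$. Indeed, by Jensen's inequality the kernel has integral at least 1 over two adjacent unit intervals.
- **(c)** A constant sequence $x_k=c$ has $[x]^2=2|c|^2\int_0^{N+1}\frac32v^{-2/3}dv=9(N+1)^{1/3}|c|^2$.

Indicators of half-lines are classical multipliers on this space (Strichartz, 1967). We need a matrix version with an explicit constant.

**Lemma 1.** *Let $0\preceq Q^0\preceq\dots\preceq Q^N\preceq I$ be symmetric matrices, and let $(Qx)_k=Q^kx_k$. Then $[Qx]\le3[x]$.*

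*Proof.* We first show that $[\chi x]\le3[x]$ when $\chi$ is the indicator of $[j,\infty)$. Translate so that $j=0$, and write $x^+=\chi x$ and $x^-=x-x^+$. Keeping only pairs of points on opposite sides of 0 gives

$$[x^\pm]^2\ge\tfrac32I_\pm,\qquad I_\pm=\int_0^\infty|x(\pm v)|^2v^{-2/3}dv .$$

Only such pairs contribute to the inner product of $x^+$ and $x^-$. Its absolute value is therefore at most

$$\int_0^\infty\!\!\int_0^\infty\frac{|x(v)|\,|x(-u)|}{(u+v)^{5/3}}\,du\,dv\le\beta\sqrt{I_+I_-},\qquad \beta=\int_0^\infty\frac{t^{-1/6}\,dt}{(1+t)^{5/3}} .$$

Here we applied Cauchy–Schwarz to $|x(v)|(v/u)^{1/12}$ and $|x(-u)|(u/v)^{1/12}$. The constant is the Beta value $\beta=\mathrm B(5/6,5/6)=1.4114\ldots<\sqrt2$. So the inner product is at most $\gamma[x^+][x^-]$ in absolute value, with $\gamma=2\sqrt2/3$. It follows that

$$[x]^2\ge[x^+]^2+[x^-]^2-2\gamma[x^+][x^-]\ge(1-\gamma^2)[x^+]^2=\tfrac19[x^+]^2 .$$

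Now put $S_j=(Q^j-Q^{j-1})^{1/2}$, with $Q^{-1}=0$, and let $\chi_j$ be the indicator of $[j,\infty)$. Then $Qx=\sum_jS_j\chi_jS_jx$. Since $\sum_jS_j^2\preceq I$, the map $(y_j)_j\mapsto\sum_jS_jy_j$ and its adjoint are contractions. Therefore

$$[Qx]^2\le\sum_j[\chi_jS_jx]^2\le9\sum_j[S_jx]^2\le9[x]^2 .\qquad\square$$

**Lemma 2.** *Let $E$ be admissible and $|c|\le1$. For each $t$, let $0\preceq Q^0_t\preceq\dots\preceq Q^N_t\preceq I$. Put $g_k=X\big((E_tQ^k_t)_t\big)^\top c$. Then*

$$\sum_{k<N}|g_{k+1}-g_k|^2\le9K^2(N+1)^{1/3}.$$

*Proof.* By (1), $g_k$ is the sum, over $l\ge0$ and $t_0<\dots<t_l$, of the terms

$$\hat X_{t_0}^\top\big(Q^k_{t_0}E_{t_0}^\top W_{t_1,t_0}^\top\big)\cdots\big(Q^k_{t_{l-1}}E_{t_{l-1}}^\top W_{t_l,t_{l-1}}^\top\big)c_{t_l}.$$

View each term as a sequence in $k$. By (a), (c) and Lemma 1, its norm is at most

$$3(N+1)^{1/6}\,|c_{t_l}|\,(3\epsilon)^l\,w_{t_l,t_{l-1}}\cdots w_{t_1,t_0}\,b_{t_0}.$$

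Summing gives $[g]\le3(N+1)^{1/6}\sum_t|c_t|(\Gamma b)_t\le3K(N+1)^{1/6}$. Now apply (b). $\square$

Lemma 2 holds for all increasing sequences, so it does not matter that the probes are chosen adaptively.

**Lemma 3.** *Let $v,\tilde g$ be the output of* PROBE$(\theta,c,V,\eta)$. *There is an admissible $\bar E$, with $E^*-\bar E$ also admissible, such that*

$$|\tilde g-X(\bar E)^\top c|\le\frac{\eta}{16},\qquad \langle c,Dz(\theta)v\rangle\ge\max_{u\in V}\langle\tilde g,u\rangle-\frac{13\eta}{16}.$$

*In particular,*

$$\langle c,Dz(\theta)v\rangle\ge\max_{u\in V}\langle c,X(\bar E)u\rangle-\eta. \tag{4}$$

*Proof.* The only property of the trials that we use is

$$|d^k-X(E^*)v_k|\le\nu, \tag{5}$$

which holds because $hM/2\le\nu$.

Let $Z_t$ and $Y_t$ contain the first $k$ probes. Define

$$Q^k_t=I-\rho^2(Z_tZ_t^\top+\rho^2I)^{-1},\qquad \bar E^k_t=E^*_tQ^k_t,\qquad g_k=X(\bar E^k)^\top c .$$

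Matrix inversion reverses the order of positive definite matrices. Hence $Q^k_t$ increases with $k$ and lies between 0 and $I$. In particular, $\bar E^k$ and $E^*-\bar E^k$ are admissible.

*The computed gradient is close to $g_k$.* By (5), each column of $Y_t-E^*_tZ_t$ has norm at most $C\nu$. Also $\|Z_t^\top(Z_tZ_t^\top+\rho^2I)^{-1}\|\le1/(2\rho)$. Thus

$$\|\tilde E^k_t-\bar E^k_t\|\le\frac{C\nu\sqrt N}{2\rho}=\frac{\eta}{32K^2}=:\alpha .$$

By (2) and (3), the number $\zeta=\|X(\tilde E^k)-X(\bar E^k)\|$ satisfies $\zeta\le K\alpha(K+\zeta)$. Since $K\alpha\le1/2$, we get $\zeta\le2K^2\alpha$, and so

$$|\tilde g_k-g_k|\le\eta/16. \tag{6}$$

*The next fit is accurate on the current probe.* After step 4, $d^k_t$ is a column of $Z_t$. Therefore $|(I-Q^{k+1}_t)d^k_t|\le\rho/2$. Applying (2) with $E'=E^*$ and $E=\bar E^{k+1}$, and then (3) and (5), gives

$$|\langle c,X(E^*)v_k\rangle-\langle g_{k+1},v_k\rangle|\le K\epsilon\big(\sqrt H\rho/2+\nu\big)\le\eta/8. \tag{7}$$

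*Some jump is small.* By Lemma 2, some $k<N$ has $|g_{k+1}-g_k|\le4KN^{-1/3}\le\eta/2$. By (6), the index chosen in step 6 has $|\tilde g_{k+1}-\tilde g_k|\le5\eta/8$. For that index, (6) and (7) give

$$\langle c,X(E^*)v_k\rangle\ge\langle\tilde g_k,v_k\rangle-\Big(\frac18+\frac1{16}+\frac58\Big)\eta .$$

Since $v_k$ maximizes $\langle\tilde g_k,\cdot\rangle$ over $V$, the lemma holds with $\bar E=\bar E^k$. $\square$

### 4.3. Formal Results

Throughout, $0<\delta\le1$, and $O(\cdot)$ hides only absolute constants.

In the first theorem the policy is jointly affine in $(s,\theta)$. This covers open-loop inputs, and feedforward inputs added to a fixed linear feedback. The normalizations of $\Theta$ and $R$ can be arranged by rescaling.

**Theorem 1.** *Let the model and the policy be affine. Let $\Theta$ be a compact convex subset of the unit ball containing 0, and let $R$ be concave and 1-Lipschitz. Let $\mathcal F$ be the set of all consistent systems whose trajectory at $\theta=0$ is $z^\circ$, and let*

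$$U^\star=\inf_{f\in\mathcal F}\max_{\theta\in\Theta}U_f(\theta).$$

*With $\eta=\delta/4$ and $T=\lceil\max\{64K^2/\delta^2,\,2M/\delta\}\rceil$,* ADVANCE *returns $\theta_T\in\Theta$ with*

$$U(\theta_T)\ge U^\star-\delta .$$

*It uses $O\big((K/\delta)^5+(M/\delta)(K/\delta)^3\big)$ trials, all with policies in $\Theta$.*

*Proof.* There are $1+T(N+1)$ trials. They lie in $\Theta$ because $\theta_i\in(i/T)\Theta$, $h\le1/T$, and $\Theta$ is convex and contains 0.

Since the model and policy are affine, $X(E)$ does not depend on $\theta$. For admissible $E$, the system

$$s_{t+1}=s^\circ_{t+1}+(\hat J_t+E_t)(z_t-z^\circ_t) \tag{8}$$

belongs to $\mathcal F$ and has trajectory $z^\circ+X(E)\theta$.

Fix $i$, and let $\bar E$ be given by Lemma 3 for the $i$-th call to PROBE. By the definition of $U^\star$, some $u\in\Theta$ has $R(z^\circ+X(\bar E)u)\ge U^\star$. Since $|X(\bar E)u|\le K$, the choice of $y_i$ gives

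$$R(z^\circ+y_i)-\langle c_i,y_i\rangle\ge U^\star-\langle c_i,X(\bar E)u\rangle .$$

Also $|x_i-Dz(\theta_i)v_i|\le M/(2T)$. Combining these with (4),

$$R(z^\circ+y_i)+\langle c_i,x_i-y_i\rangle\ge U^\star-\eta-\frac{M}{2T}. \tag{9}$$

By (3), $|x_i|\le K$, so $|x_i-y_i|\le2K$. For any $|c|\le1$, step 5 therefore gives

$$|c_{i+1}-c|^2\le|c_i-c|^2-\frac{\langle c_i-c,\,x_i-y_i\rangle}{K\sqrt T}+\frac1T .$$

Let $\bar x$ and $\bar y$ be the averages of the $x_i$ and $y_i$. Sum over $i$, taking $c$ to be a unit vector with $\langle c,\bar x-\bar y\rangle=-|\bar x-\bar y|$. This yields

$$\frac1T\sum_i\langle c_i,x_i-y_i\rangle\le-|\bar x-\bar y|+\frac{2K}{\sqrt T}. \tag{10}$$

The $x_i$ telescope, so $z(\theta_T)=z^\circ+\bar x$. By the Lipschitz property, concavity, (9) and (10),

$$U(\theta_T)\ge\frac1T\sum_iR(z^\circ+y_i)-|\bar x-\bar y|\ge U^\star-\eta-\frac M{2T}-\frac{2K}{\sqrt T}\ge U^\star-\frac{3\delta}4 .\qquad\square$$

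By definition, no algorithm can guarantee more than $U^\star$ over $\mathcal F$, however many trials it uses. The guarantee is global, although the real utility need not be concave in $\theta$.

One cannot replace $U^\star$ by the optimum of the real system. Take $\hat f_0=0$ and $s_1=\epsilon\langle\omega,\theta\rangle$ for a uniformly random unit vector $\omega\in\mathbb R^q$. Let the reward be $s_1$ and let $\Theta$ be the unit ball. The optimum is $\epsilon$. But $N$ trials reveal only $N$ orthogonal coordinates of $\omega$, so the expected utility is at most $\epsilon\sqrt{N/q}$.

The next two theorems allow nonlinear models and policies, with $\theta$ unconstrained.

**Theorem 2.** *Suppose that $R$ is differentiable with $|\nabla R|\le1$, that $\nabla U$ is also $M$-Lipschitz with $M>0$, and that $\sup U-U(\theta_0)\le\Delta$. Then $O\big((1+M\Delta/\delta^2)(K/\delta)^3\big)$ trials suffice to find a policy $\theta$ with the following property. Some consistent system $\bar f$ has the same trajectory at $\theta$ as the real system, and satisfies $|\nabla U_{\bar f}(\theta)|\le\delta$. Moreover, $|\nabla U(\theta)|\le\delta+K^2\epsilon$.*

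*Proof.* Call PROBE with $c=\nabla R(z(\theta))$, $V$ the unit ball and $\eta=\delta/4$. If $|\tilde g|>3\delta/4$, Lemma 3 gives $\langle\nabla U(\theta),v\rangle\ge\delta/2$. Moving to $\theta+\delta v/(2M)$ then gains at least $\delta^2/(8M)$, and we repeat. This happens at most $8M\Delta/\delta^2$ times.

Otherwise we stop, and $|X(\bar E)^\top c|\le\delta$. With $(z_t)$ the current trajectory, take

$$\bar f_t(z)=s_{t+1}+\hat f_t(z)-\hat f_t(z_t)+\bar E_t(z-z_t).$$

This system is consistent, has the same trajectory, and has gradient $X(\bar E)^\top c$. Finally, (2) and (3) give $\|X(E^*)-X(\bar E)\|\le K^2\epsilon$. $\square$

The last inequality of Theorem 2 has the form of the guarantee of Abbeel et al. (2006). It can be vacuous once errors compound. The statement about $\bar f$ remains informative: the algorithm keeps improving as long as the model's error bound rules out near-stationarity. The next theorem uses this property.

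Let $X^{\rm fin}(E)$ be the block of $X(E)$ that gives $\dot s_H$. Say that the model has *controllability margin* $\sigma\in(0,1]$ if

$$|X^{\rm fin}(E)^\top\lambda|\ge\sigma|\lambda|\quad\text{for all }\theta,\text{ all admissible }E\text{ and all }\lambda\in\mathbb R^n .$$

**Theorem 3.** *Suppose the model has controllability margin $\sigma$. Let $s^\star$ be any goal, with $r_0=|s^\star-s_H(\theta_0)|\ge2\delta$. Then a policy with $|s^\star-s_H(\theta)|\le\delta$ can be found in*

$$O\Big(\frac{K^3}{\sigma^5}\big(Mr_0+K^2\log(r_0/\delta)\big)\Big)$$

*trials.*

*Proof.* Write $s^\star-s_H(\theta)=r\lambda$ with $r>0$ and $|\lambda|=1$. Let $c$ equal $\lambda$ in the $s_H$ block and zero elsewhere. Call PROBE with this $c$, the unit ball, and $\eta=\sigma/2$. By (4), the vector $u=Ds_H(\theta)v$ satisfies $\langle\lambda,u\rangle\ge\sigma/2$. Also $|u|\le K$. For $\alpha>0$, the distance to the goal at $\theta+\alpha v$ is at most

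$$|r\lambda-\alpha u|+\frac{M\alpha^2}2\le r-\frac{\alpha\sigma}2+\frac{\alpha^2}2\Big(\frac{K^2}r+M\Big).$$

The choice $\alpha=\sigma/(2K^2/r+2M)$ reduces $r$ by at least $(\sigma^2/16)\min\{r/K^2,1/M\}$. So at most $1+16\sigma^{-2}(Mr_0+K^2\log(r_0/\delta))$ steps are needed. Each takes $O((K/\sigma)^3)$ trials. $\square$

For affine models and policies, this condition is also necessary. If there is no positive margin, then by compactness $X^{\rm fin}(E)$ fails to be onto for some admissible $E$. In the corresponding system (8), almost every goal is unreachable. Thus *such a model allows every goal to be learned in a dimension-free number of trials exactly when it is accurate enough to certify that every goal can be reached*, with the number of trials governed by the margin.

Finally, we allow noise. Here $U$ denotes expected reward.

**Theorem 4.** *Take the model, policy, $\Theta$ and $R$ of Theorem 1. Let the real system be $s_{t+1}=(\hat J_t+E^*_t)z_t+\xi_t$, with $E^*$ admissible. The noise $(\xi_0,\dots,\xi_{H-1})$ is drawn afresh in each trial from an unknown joint law that does not depend on $\theta$. Suppose the random trajectory $z^\circ$ at $\theta=0$ has $\mathbb E|z^\circ-\mathbb Ez^\circ|^2\le S^2$, with $S$ known. Define $U^\star$ over all systems of this form with the same law of $z^\circ$. Then, with probability at least $1-\tau$, a policy with $U(\theta)\ge U^\star-\delta$ can be found in $\mathrm{poly}(K,C,H,S,1/\delta,1/\tau)$ trials.*

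*Proof.* The trajectory at $\theta$ is distributed as $z^\circ+X(E^*)\theta$. Put $\bar R(y)=\mathbb E\,R(z^\circ+y)$, which is concave and 1-Lipschitz. For admissible $E$, equation (8) with random $z^\circ$ defines a system of the stated form. Hence $\max_{\theta\in\Theta}\bar R(X(E)\theta)\ge U^\star$.

Run ADVANCE on $\bar R$ with $M=0$ and $h=1/T$, making three changes.

- Replace every trial by the average of $m$ trials.
- Project each measured $x_i$ onto the ball of radius $K$.
- Compute $y_i$ by $m$ steps of projected stochastic supergradient ascent with averaging, using fresh trials at $\theta=0$. The stochastic supergradients have norm at most 2, so the expected suboptimality is at most $2K/\sqrt m$ (Nemirovski et al., 2009).

By the inequalities of Chebyshev and Markov and a union bound, a polynomial $m$ ensures the following with probability at least $1-\tau$. Every average is within $\min\{\nu,\delta/16\}/(2T)$ of its mean, and every $y_i$ is $\delta/8$-optimal.

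On this event (5) holds, and hence so does Lemma 3. Inequality (9) loses at most $\delta/8+\delta/16$, and (10) is unchanged. Also $|\bar x-X(E^*)\theta_T|\le\delta/16$. The total additional loss is $\delta/4$, which the proof of Theorem 1 leaves unused. $\square$

## 5. The Cost of Compounding Errors

The gain $K$ can grow exponentially with $\epsilon H$. We now show, on a single task, that the number of trials must do so too.

### 5.1. The Coasting Task

Let $n=p=q$ and $s_0=0$. The model is $s_{t+1}=s_t+a_t$. The policy acts once, with $a_0=\theta$, and then coasts with $a_t=0$. The goal is a unit vector $s^\star$. The real system is linear, with

$$s_t=A_{t-1}\cdots A_0\theta\quad(t\ge1),\qquad \|A_t-I\|\le\epsilon\le\tfrac12 .$$

Three standard approaches fail on this task, even when every $A_t$ is a rotation. Take $n$ even.

- *Following the model's gradient.* If $\epsilon H\ge\pi/2$, the product can be a quarter turn in each of $n/2$ orthogonal planes. A step along the model's gradient then moves $s_H$ orthogonally to the error. The line search of Abbeel et al. (2006) stops at its initial policy.
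- *Robust control.* If $\epsilon H\ge\pi$, the product can be $I$ or $-I$. No fixed policy guarantees a distance below 1.
- *Learning from final states only.* If $\epsilon H\ge\pi$, the product can be a uniformly random rotation. The final states of $N<n$ trials then lie in a uniformly random $N$-dimensional subspace, so $\Omega(n)$ trials are needed.

Nevertheless, the model has controllability margin $(1-\epsilon)^H$ at every horizon.

### 5.2. Upper and Lower Bounds

**Theorem 5.** *Consider the coasting task.*

*(i) For every $n$ and every $\delta\le1/2$, distance $\delta$ can be reached in $O\big(H^5e^{25\epsilon H}\log(1/\delta)\big)$ trials.*

*(ii) Let $m\ge1$ be an integer with $m\lceil\pi/(2\epsilon)\rceil\le H$, and let $n\ge16\cdot8^m$. For every randomized algorithm there is a real system, with all $A_t$ rotations, on which the following holds with probability at least $3/4$. Each of the first $2^m-1$ trials ends at distance at least $\sqrt3/2$ from $s^\star$.*

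*Proof.* For (i), apply Theorem 3 with $\theta_0=0$, $M=0$, $K=(H+1)e^{3\epsilon H}$ and $\sigma=(1-\epsilon)^H\ge e^{-2\epsilon H}$.

For (ii), we first build a small system and then hide it.

*A slow factorization of the cyclic shift.* Let $B=2^m$, and let $u_0,\dots,u_{B-1}$ be the standard basis of $\mathbb R^B$. There are $m$ stages. Stage $j$ rotates by 90° in each plane $\mathrm{span}(u_i,u_{i+2^{j-1}})$ with $i$ a multiple of $2^j$. It does so in $\lceil\pi/(2\epsilon)\rceil$ equal time steps, each within $\epsilon$ of the identity. Any remaining time steps are the identity. Let $\Phi_t$ be the product of the first $t$ time steps, and let $T_j$ be the product of the first $j$ stages.

Up to signs, $T_j$ cyclically shifts each aligned block of $2^j$ basis vectors forward by one. This is clear for $j=0$. Inductively, $T_{j-1}$ sends the last vector of each half-block to the first vector of that half-block. Stage $j$ exchanges these two first vectors, which merges the two cycles into one.

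During stage $j$, the image of $u_i$ lies in the span of $T_{j-1}u_i$ and $T_ju_i$. Consequently, for $i\le B-2$,

$$\Phi_tu_i\in\mathrm{span}(u_0,\dots,u_{i+1})\ \text{ for all }t,\qquad \Phi_Hu_i=\pm u_{i+1}. \tag{11}$$

*Hiding the system.* Let $r=16B^2$. We may assume $n=Br$, since further coordinates can be given identity dynamics and revealed to the algorithm. Identify $\mathbb R^n$ with the $B\times r$ matrices, on which $\Phi_t$ acts by left multiplication. Fix a unit vector $\phi\in\mathbb R^r$. Let $O$ be a uniformly random orthogonal map of $\mathbb R^n$ subject to $O(u_0\phi^\top)=s^\star$. The real system is $s_t=O\Phi_tO^\top\theta$.

Let $G_1,G_2,\dots$ be independent standard Gaussian $B\times r$ matrices. Let $\mathcal Y_k\subset\mathbb R^r$ be the span of the rows of $G_1,\dots,G_k$, and put

$$L_k=\mathrm{span}(u_0\phi^\top,\dots,u_k\phi^\top)+\mathbb R^B\otimes\mathcal Y_k .$$

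We sample $O$ gradually, maintaining the following invariant. After $k$ trials, $O$ has been determined on $L_k$, and given the whole history it is uniform among the orthogonal extensions. This holds for $k=0$.

Let $k\le B-2$ and let $\theta$ be the next query. Suppose $\theta$ has a nonzero component orthogonal to $OL_k$. The preimage of that component under $O$ has a uniformly random direction in $L_k^\perp$. We generate this direction by projecting $G_{k+1}$ onto $L_k^\perp$. Whether or not such a component exists, we obtain

$$O^\top\theta\in\mathrm{span}(u_0\phi^\top,\dots,u_k\phi^\top)+\mathbb R^B\otimes\mathcal Y_{k+1}. \tag{12}$$

Next we sample $O$ on the rest of $L_{k+1}$ from its conditional law. By (11) and (12), every $\Phi_tO^\top\theta$ lies in $L_{k+1}$. The observed trajectory is thus determined by what has been sampled, and the invariant is preserved.

*The goal is missed.* By (12) and the second part of (11), row 0 of $\Phi_HO^\top\theta$ lies in $\mathcal Y_{k+1}$. Row 0 of $O^\top s^\star$ is $\phi$. So each of the first $B-1$ trials ends at distance at least $\mathrm{dist}(\phi,\mathcal Y_{B-1})$ from the goal.

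The subspace $\mathcal Y_{B-1}$ is uniformly random and has dimension less than $B^2$. The squared projection of $\phi$ onto it has mean less than $1/16$. By Markov's inequality, it is at most $1/4$ with probability at least $3/4$. On that event the distance is at least $\sqrt3/2$. Averaging over $O$ gives a fixed system with the stated property. $\square$

The hard system is linear, noiseless, fully observed and perfectly conditioned. One exact gradient step would solve it. Its difficulty comes entirely from the accumulation of model error.

The example also applies to Theorem 1. Take $R=-|s_H-s^\star|$ and let $\Theta$ be the ball of radius $(1-\epsilon)^{-H}$, so that $U^\star=0$. After rescaling $\Theta$ we may take $K=(H+1)e^{5\epsilon H}$. For fixed $\epsilon$, part (ii) shows that $K^{\Omega(1)}$ trials are necessary, already at $\delta=1/2$.

## 6. Related Work

The closest work is that of Abbeel et al. (2006), whose error assumption and grounding step we adopt. Convergence results in iterative learning control typically require positivity of the model error in an end-to-end sense (e.g., Owens et al., 2006). Vemula et al. (2022) bound the suboptimality of iterative learning control for linear-quadratic problems, under a sign condition and a smallness condition on the resulting controller error. Ma et al. (2024) obtain dimension-independent rates for nonlinear stochastic problems, given a bound on the error of the approximate gradient. To our knowledge, no earlier dimension-free result attains $U^\star$ or holds up to the loss of controllability.

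Fitting time-varying linear models around a prior is established practice (Levine & Abbeel, 2014). Step 4 of PROBE is also a regularized projected secant update (Gay & Schnabel, 1978), applied stage by stage in the spirit of Griewank and Toint (1982). Our contribution is its dimension-free analysis. Pfrommer et al. (2023) use learned local linear models to reach approximately stationary policies of the real system, with a number of trials polynomial in the dimension. Perdomo et al. (2021) avoid the ambient dimension in adaptive linear control through spectral decay assumptions, which we do not make.

Ho et al. (2021) showed that control can succeed with a model that is merely consistent with the data. Their mistake bounds involve the competitive ratio of a chasing algorithm or a packing number of the parameter set. Ho (2026) finds the exact minimax value of a scalar adaptive control problem. Lemma 2 bounds the movement of a single gradient, while the fitted matrices themselves may move by $\epsilon$ at every probe.

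In numerical linear algebra, solving $Ax=b$ from forward products alone takes $\Omega(n)$ products even at condition number one (Nachtigal et al., 1992; Dereziński et al., 2026). Halikias et al. (2026) give further barriers. Chen et al. (2026) determine the complexity for normal matrices whose spectrum avoids a sector. Theorem 5 treats a different way around this barrier, namely observing the partial products of $A$. Its proof uses the classical cyclic shift example and a simulation argument in the style of Chewi et al. (2024). The additional ingredient is the factorization (11).

Lemma 1 combines the multiplier theorem cited above with the Schur test and a standard dilation argument. The small increments in ADVANCE follow the idea of the continuous greedy method (Vondrák, 2008) and of multidirectional mean value inequalities (Clarke & Ledyaev, 1994). Its dual update is online gradient descent (Zinkevich, 2003), used as in Agrawal and Devanur (2015).

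## 7. Discussion

A model can be useful even when its policy gradient points the wrong way. For affine models and concave rewards, a dimension-free number of trials is worth as much in the worst case as full knowledge of the system. For reaching goals, the limit on model error is the loss of controllability. Compounding raises the number of trials, and on the coasting task it does so at a rate exponential in $\epsilon H$ for every algorithm.

We have not optimized the polynomial exponents, and we report no experiments. When the dimension is small, identifying the Jacobians directly is cheaper than our bounds. Theorem 4 covers noise only for linear real systems. The corresponding question for nonlinear systems with substantial noise remains open.
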